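# Calibration Without the Original Data: Recovering Cox Inference from a Nearly Stationary Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic survival data reproduce an original Cox analysis when the generator matches the original estimate more closely than its sampling error. Existing calibration methods achieve this by consulting the original records or the estimate itself. We show that query access to the denoiser of a diffusion model can replace both. Suppose that the records and the training loss are bounded, and that the derivative of the loss in the direction of any additional ReLU unit is of order at most $\eta$. We prove that the denoiser then determines the exponential moments of the training sample, at bounded arguments, up to $\eta^{1-o(1)}$ with dimension-free constants. In fixed dimension, it determines every sufficiently smooth sample mean up to $\eta$ times a logarithmic factor. Neither bound requires accurate scores or a regular data distribution.

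When $\eta\le n^{-1/2-a}$ for some $a>0$, the dimension is fixed, and the follow-up distribution is sufficiently smooth in time, we obtain a calibration that uses no original data. It reproduces the coefficients, sandwich covariances and baseline hazards of all regular Cox models with smooth features up to $o_p(n^{-1/2})$, and it retains the generator's fidelity rate up to a nearly parametric term. The exponent $1/2$ in the condition cannot be lowered, and under the same condition synthetic samples alone do not suffice.

## 1 Introduction

Generative models are increasingly used to share clinical data when patient records cannot be released. For time-to-event outcomes, the recipient usually wants a hazard ratio, its standard error and a $p$-value. Ideally, these would be the values that the original records give.

Liu, Zhao and Li (2026) studied this goal for the Cox model. They showed that a generator with Wasserstein error $r_n$ has coefficient error $O(r_n)$. Their theory of valid testing needs more: the generator must nearly solve the original estimating equation, to precision $o_p(n^{-1/2})$ when the synthetic sample is large. They enforce this by tilting the generator toward the original Cox estimate, and they list the need for that estimate as an open limitation. The limitation is substantial. An analyst who fits a new model must return to the data owner, and must ask for the very number that the synthetic data were meant to supply.

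We show that a diffusion model trained to near-stationarity already contains this number. Stationarity says that the original records nearly satisfy a family of linear equations, one for each direction in which the network could change. Anyone who can evaluate the network knows these equations. Our main result is that they have essentially one solution: any two distributions that nearly satisfy them agree on smooth statistics, with an error almost linear in the optimization error.

Our contributions are the following.

**Identification from a nearly stationary denoiser.** We prove two deterministic stability theorems for arbitrary distributions on a bounded set. The first covers exponential moments, with dimension-free constants. The second covers all sufficiently smooth statistics in fixed dimension.

**Calibration without original data.** For follow-up on a fixed finite grid, we bound the Cox score residual uniformly in the number of covariates. For continuous follow-up that is smooth in time, and in fixed dimension, we construct one distribution that is calibrated for all regular Cox models with smooth features. We assume no convergence rate for the generator, no regularity of the bounded covariates, and no proportional hazards.

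**Limits of the approach.** An optimization error of order $n^{-1/2}$ is not small enough. Moreover, two nearly stationary models can generate exactly the same distribution from datasets with different Cox estimates. Access to the model can thus be more informative than unlimited access to its samples.

Section 2 gives the setup and related work. Section 3 contains the identification results, and Section 4 applies them to Cox regression. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Problem Setup and Notation

A record $D=(X,Y,\Delta)$ consists of covariates, a follow-up time and an event indicator. It takes values in
$$\Omega=\{x\in\mathbb R^p:\|x\|\le K\}\times[0,\tau]\times\{0,1\}\subset\mathbb R^d,\qquad d=p+2.$$
Thus $\Omega$ lies in the ball of radius $R=K+\tau+1$. The original sample consists of $n$ independent records from $P_0$, with empirical distribution $P_n$. The generator's output distribution is $\widehat P_n$. We write $Pf=\mathbb E_Pf(D)$. For a function on a subset of a Euclidean space, $\|f\|_{C^\nu}$ is the infimum of the $C^\nu$ norms of its extensions.

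A diffusion model is trained on noisy records $Z=D+\sqrt V\,G$, where $G\sim N(0,I_d)$ and $D,V,G$ are independent. The noise variance $V>0$ has a fixed law with $\mathbb EV^2<\infty$, whose density equals a constant $w_0>0$ on $(0,1]$. All constants may depend on this law.

A *denoiser* is a Borel function $h(z,s)\in\mathbb R^d$ of at most linear growth. Its growth constant enters none of our bounds. Its loss under $P$ is
$$\mathcal L_P(h)=\mathbb E_P\|h(Z,V)-D\|^2.$$
The data owner trains $h$ on $\mathcal L_{P_n}$. The analyst knows $n$, can evaluate $h$, and has access to $\widehat P_n$.

### 2.2 Related Work

**Calibration with original data.** Besides Liu et al. (2026), Decruyenaere et al. (2024) and Wang et al. (2026) adjust synthetic data for a chosen parameter. Both adjustments use the original records or an estimate computed from them. Wang et al. also give a remedy that instead restricts the downstream regression. The variance factor $1+m/n$ for a synthetic sample of size $m$ appears in Raab et al. (2016).

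**Theory based on accurate models.** Standard guarantees for diffusion models proceed from a small $L^2$ score error (Chen et al., 2023; Oko et al., 2023). Chewi et al. (2025) prove efficiency of denoising score matching in parametric families, and Lin and Han (2026) study bootstrap processes based on fitted generators. Classical plug-in efficiency for sieves (Shen, 1997) needs a sufficiently fast convergence rate. Our results make no assumption of this type.

**Information in optimality conditions.** Using the estimating equations of an auxiliary model as moment conditions is the idea of Gallant and Tauchen (1996). Haim et al. (2022) use stationarity to reconstruct training examples from classifiers. Goyal and Yadav (2026) study how a generator responds to training on its own samples. Our hypothesis is multiaccuracy (Hébert-Johnson et al., 2018) of the denoiser with respect to single units. That loss minimization yields conditions of this kind is known (Bach, 2017; Błasiok et al., 2024). That an exact denoiser identifies the distribution follows from Tweedie's formula (Efron, 2011). To our knowledge, the nearly linear stability of this identification under multiaccuracy alone, and its use for calibration, are new.

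## 3 Identification from a Nearly Stationary Denoiser

We first define the optimization error and show when it is small. We then state the two stability theorems. This section uses only that $\Omega$ lies in a ball of radius $R$.

### 3.1 The Training Residual

For $\omega\in\mathbb R^{d+2}$, let $\sigma_\omega(z,s)=\{\omega^\top(z,s,1)\}_+$ be a ReLU unit. For a scalar test function $\psi$, put
$$\mathcal R_P(\psi)=\mathbb E_P\big[\{h(Z,V)-D\}\,\psi(Z,V)\big]\in\mathbb R^d.$$

**Definition 1 (Training residual and compatible set).** The training residual of $h$ under $P$ is
$$\eta_h(P)=\sup_{\|\omega\|\le1}\|\mathcal R_P(\sigma_\omega)\|.$$
The compatible set $\mathcal Q(h,\eta)$ consists of the distributions $Q$ on $\Omega$ with $\eta_h(Q)\le\eta$ and $\mathcal L_Q(h)\le R^2+1$.

The loss bound is mild, since the zero denoiser has loss at most $R^2$. The compatible set is convex, and its definition involves no original records.

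For $c\in\mathbb R^d$ we have
$$\mathcal L_P(h+c\psi)=\mathcal L_P(h)+2c^\top\mathcal R_P(\psi)+\|c\|^2\,\mathbb E_P\psi^2.\tag{1}$$
Also, $\mathbb E_P\{\omega^\top(Z,V,1)\}^2\le C_0\|\omega\|^2$, where $C_0=R^2+1+\mathbb EV+\mathbb EV^2$. Hence, if no additional unit lowers the training loss by more than $\iota$, then $\eta_h(P_n)\le\sqrt{C_0\iota}$.

**Proposition 1 (Training procedures with a small residual).** The following hold for every dataset.

(i) **Weight decay.** Let $h$ be a fully connected ReLU network with $L\ge2$ weight layers. Let its objective be $\mathcal L_{P_n}(h)$ plus $\lambda$ times the sum of its squared parameters. Suppose that no network with one more unit per hidden layer has an objective lower by more than $\iota\le1$. Then $P_n\in\mathcal Q(h,\eta)$ with
$$\eta=\tfrac12(C_0+L+1)\big(\lambda^{L/(2L-2)}+\sqrt\iota\big).$$

(ii) **Small networks.** For $\eta\in(0,1/2]$, greedy training gives a network $h$ with one hidden layer and $P_n\in\mathcal Q(h,2\eta)$. It has at most $C\eta^{-2(d+2)/(d+4)}$ units and $C\log(1/\eta)$ bits per parameter, where $C=C(d,R)$.

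In Part (i), weight decay $\lambda=1/n$ and tolerance $\iota=n^{-2}$ give $\eta=O(n^{-1/2-1/(2L-2)})$ at every fixed depth.

In Part (ii), take $\eta=n^{-1/2-a}$ with $0<a<1/(d+2)$. The whole network then has $o(n)$ bits, so its average mutual information with an original record tends to zero. A residual below $n^{-1/2}$ therefore does not require memorizing the sample.

A small residual does not imply an accurate score either. Adding a bounded, rapidly oscillating function to $h$ can change the score error by a constant while changing the residual arbitrarily little.

### 3.2 Stability of the Compatible Set

Let $M_P(\theta)=\mathbb E_Pe^{\theta^\top D}$.

**Theorem 1 (Dimension-free identification of exponential moments).** For all $B,\varepsilon>0$ there is a constant $C=C(R,B,\varepsilon)$, independent of $d$, with the following property. For every denoiser $h$, every $\eta\in(0,1/2]$ and all $P,Q\in\mathcal Q(h,\eta)$,
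$$\sup_{\|\theta\|\le B}\Big\{|M_P(\theta)-M_Q(\theta)|+\|\nabla M_P(\theta)-\nabla M_Q(\theta)\|\Big\}\le C\eta^{1-\varepsilon}.$$

**Theorem 2 (Identification of all smooth statistics).** There are integers $c$ and $\nu\ge d$, depending only on $d$, and a constant $C=C(d,R)$ with the following property. For every denoiser $h$, every $\eta\in(0,1/2]$ and all $P,Q$ on $\Omega$ with $\eta_h(P),\eta_h(Q)\le\eta$,
$$|Pf-Qf|\le C\,\|f\|_{C^\nu}\;\eta\log^c(1/\eta)\qquad\text{for all }f\in C^\nu.$$

The power of $\eta$ cannot exceed one. Indeed, the exact denoiser $h_P(z,s)=\mathbb E_P(D\mid Z=z,V=s)$ has residual zero under $P$, and residual $O(\eta)$ under any mixture $(1-\eta)P+\eta P'$.

Both proofs start by eliminating the denoiser. Let $\phi_s$ be the $N(0,sI_d)$ density, and put $p(z,s)=(P*\phi_s)(z)$ and $q(z,s)=(Q*\phi_s)(z)$. For $\psi$ supported in $\{0<s\le1\}$,
$$\mathcal R_P(\psi)=w_0\iint\psi\,\{(h-z)p-s\nabla p\}\,dz\,ds.$$
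We test the equations of $P$ against $q\psi$, test those of $Q$ against $p\psi$, and subtract. The terms containing $h$ cancel:
$$\mathcal R_P(q\psi)-\mathcal R_Q(p\psi)=w_0\iint\psi\,W\,dz\,ds,\tag{2}$$
where
$$W=s(p\nabla q-q\nabla p)=\iint(x'-x)\,\phi_s(z-x)\,\phi_s(z-x')\,P(dx)\,Q(dx').\tag{3}$$
Here, and in the proofs of these two theorems, $x$ and $x'$ denote whole records.

The remaining task is to show that a weakly small $W$ forces $P$ to be close to $Q$. The densities can be extremely small between clusters, so we cannot simply divide by $pq$. Theorem 1 avoids this by extrapolating to infinite noise. Theorem 2 shows that the heat flow dissipates little of the $L^1$ distance between $p$ and $q$.

**Remark 1.** The two-stage generator of Liu et al. (2026) fits one model per event status and retains the empirical event rate. The theorems apply within each stratum, with $d=p+1$. Mixing compatible distributions at the empirical event rate then gives the same bounds for the joint distribution. Corollary 1, Theorem 3 and Corollary 2 below extend in this way.

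## 4 Theory for Cox Regression Without the Original Data

### 4.1 Cox Model Setup

For a feature map $g=g(X)$ and a distribution $P$, define
$$S_P^{(j)}(\beta,t)=\mathbb E_P\big[\mathbf 1(Y\ge t)e^{\beta^\top g}g^{\otimes j}\big],\qquad \bar g_P=S_P^{(1)}/S_P^{(0)}.$$
The score and the information are
$$U_P(\beta)=\mathbb E_P[\Delta\{g-\bar g_P(\beta,Y)\}],\qquad J_P(\beta)=-\nabla U_P(\beta).$$
Let $\beta(P)$ be the root of $U_P$. Suppressing $\beta$, put
$$\Lambda_P(t)=\mathbb E_P\frac{\Delta\mathbf 1(Y\le t)}{S_P^{(0)}(Y)},\qquad \Gamma_P(t)=\mathbb E_P\frac{\Delta\mathbf 1(Y\le t)\,\bar g_P(Y)}{S_P^{(0)}(Y)},$$
$$\xi_P=\Delta\{g-\bar g_P(Y)\}-e^{\beta^\top g}\{g\Lambda_P(Y)-\Gamma_P(Y)\}.$$
At $\beta=\beta(P)$, the function $\Lambda_P$ is the Breslow cumulative hazard, and $\Sigma(P)=J_P^{-1}\mathbb E_P[\xi_P\xi_P^\top]J_P^{-1}$ is the sandwich covariance of Lin and Wei (1989). The model may be misspecified.

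### 4.2 Follow-up on a Finite Grid

When follow-up is recorded on a fixed grid, the Cox score depends only on exponential moments.

**Corollary 1 (Dimension-free score calibration).** Let $g(X)=X$, and let $\mathcal T\subset[0,\tau]$ be a finite set containing $\tau$ and all original follow-up times. Suppose that $P_n\in\mathcal Q(h,\eta)$ with $\eta\in(0,1/2]$, that $P_n(Y=\tau)\ge c_0>0$, and that $\|\beta(P_n)\|\le B$. Then, for each $\varepsilon>0$, every $Q\in\mathcal Q(h,\eta)$ with $Q(Y\in\mathcal T)=1$ satisfies
$$\|U_Q\{\beta(P_n)\}\|\le C\eta^{1-\varepsilon},$$
where $C=C(K,\mathcal T,c_0,B,\varepsilon)$ depends on neither $p$ nor $n$.

The left-hand side is the score residual of Liu et al. (2026). If $\eta=n^{-1/2-a}$ with $a>0$, every compatible distribution on the grid satisfies their score calibration assumption.

### 4.3 Continuous Follow-up

We now fix $p$ and take $\nu$ from Theorem 2. Let $\mathcal C$ be the set of functions $\varphi(X,\Delta)$ with $\|\varphi\|_{C^\nu}\le1$. Define the risk-set moments and the risk-set distance by
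$$F_P^\varphi(t)=\mathbb E_P[\varphi(X,\Delta)\mathbf 1(Y\ge t)],\qquad d_{\mathrm R}(P,Q)=\sup_{\varphi\in\mathcal C}\sup_{t\in[0,\tau]}|F_P^\varphi(t)-F_Q^\varphi(t)|.$$

**Assumption 1 (Near-stationarity).** For a known $a\in(0,1/2]$, the trained denoiser satisfies $P_n\in\mathcal Q(h,n^{-1/2-a})$ with probability tending to one.

**Assumption 2 (Smoothness in time).** With $k=\lceil2\nu/a\rceil$, we have $\sup_{\varphi\in\mathcal C}\|F_{P_0}^\varphi\|_{C^k[0,\tau]}<\infty$.

Assumption 2 permits administrative censoring at $\tau$. It holds, for example, if the event time and the random censoring time are independent given $X$, with hazards that are bounded in $C^{k-1}[0,\tau]$ uniformly in $X$. It does not restrict the distribution of $X$, and the hazards need not be continuous in $X$.

Let $\mathsf d$ be either $W_1$ or total variation. Fix a smooth kernel $\kappa$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,k-1$. Set
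$$b=n^{-a/(2\nu)},\qquad\epsilon_n=n^{-1/2}/\log n.$$

**Algorithm 1 (Calibration without original data).**

*Input:* the denoiser $h$, the generator $\widehat P_n$, and the numbers $n$ and $a$.

1. Choose any $\check Q\in\mathcal Q(h,n^{-1/2-a})$.
2. Compute $\check F^\varphi(t)=\int\kappa(u)F_{\check Q}^\varphi(t\pm bu)\,du$, using the plus sign for $t\le\tau/2$ and the minus sign otherwise.
3. Among distributions $Q$ on $\Omega$ with $\sup_{\varphi,t}|F_Q^\varphi(t)-\check F^\varphi(t)|\le\epsilon_n$, minimize $\mathsf d(Q,\widehat P_n)$ to within $1/n$.

*Output:* the resulting distribution $\overline P_n$, or $\widehat P_n$ if a step is infeasible.

Steps 1 and 3 are convex problems. No step refers to an original record or to a particular Cox model.

**Theorem 3 (Calibration with preserved fidelity).** Under Assumptions 1 and 2, the following hold for any generator $\widehat P_n$ on $\Omega$.

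(i) **Calibration.** With probability tending to one, $d_{\mathrm R}(\overline P_n,P_n)\le2n^{-1/2}/\log n$.

(ii) **Fidelity.** $\mathsf d(\overline P_n,P_0)\le2\,\mathsf d(\widehat P_n,P_0)+O_p\{n^{-1/2}(\log n)^{4(p+1)}\}$.

Part (i) holds even if $\widehat P_n$ is inconsistent. By Part (ii), calibration retains every fidelity rate $n^{-\gamma}$ with $\gamma<1/2$.

For $B\ge1$, let $\mathcal G_B$ be the class of feature maps $g$ such that:

- $g$ has at most $B$ coordinates, each with $C^\nu$ norm at most $B$;
- $\beta(P_0)$ exists and has norm at most $B$;
- the eigenvalues of $J_{P_0}\{\beta(P_0)\}$ and the diagonal entries of $\Sigma(P_0)$ are at least $1/B$.

These features can be subsets of the covariates, smooth transformations or interactions. Let $\overline P_{n,m}$ be the empirical distribution of $m$ independent draws from $\overline P_n$. To test $\beta_j(P_0)=b_0$, define
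$$Z_{\mathrm{real}}=\frac{\beta_j(P_n)-b_0}{\{\Sigma_{jj}(P_n)/n\}^{1/2}},\qquad Z_{\mathrm{corrected}}=\frac{\beta_j(\overline P_{n,m})-b_0}{\{(n^{-1}+m^{-1})\Sigma_{jj}(\overline P_{n,m})\}^{1/2}},$$
with two-sided normal $p$-values $p_{\mathrm{real}}$ and $p_{\mathrm{corrected}}$.

**Corollary 2 (Simultaneous recovery of Cox inference).** Suppose that Assumptions 1 and 2 hold, that $P_0(Y=\tau,\Delta=0)>0=P_0(Y=\tau,\Delta=1)$, and that $m/n\to\infty$. Then, for every $B$:

(i) **Estimation.** Uniformly over $g\in\mathcal G_B$,
$$\|\beta(\overline P_{n,m})-\beta(P_n)\|+\|\Sigma(\overline P_{n,m})-\Sigma(P_n)\|+\|\Lambda_{\overline P_{n,m}}-\Lambda_{P_n}\|_\infty=o_p(n^{-1/2}).$$

(ii) **Agreement.** Uniformly over $g\in\mathcal G_B$, $j$ and $b_0$, we have $p_{\mathrm{corrected}}-p_{\mathrm{real}}=o_p(1)$.

(iii) **Validity.** For each fixed $g\in\mathcal G_B$, under the null hypothesis, $Z_{\mathrm{corrected}}\xrightarrow{d}N(0,1)$.

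Since Parts (i) and (ii) are uniform, they also apply to a model chosen from $\mathcal G_B$ after inspecting the synthetic data.

### 4.4 Limits of Calibration Without Original Data

We first show that a residual of order $n^{-1/2}$ cannot replace Assumption 1.

**Proposition 2 (A root-$n$ residual is insufficient).** Let $P_0$ be as in Corollary 2, let $g\in\mathcal G_B$, and let $h=h_{P_0}$. Then $\eta_h(P_n)=O_p(n^{-1/2})$ and $\mathcal L_{P_n}(h)\le R^2+o_p(1)$. However, no statistic computed from $h$ and independent randomness equals $\beta(P_n)+o_p(n^{-1/2})$.

We next show that samples cannot replace the denoiser. Consider the usual reverse diffusion with drift $\{h(z,s)-z\}/s$. Start it from $N(0,\eta^{-1}I_d)$ at $s=1/\eta$, stop it at $s=\eta$, and project the result onto $\Omega$.

**Proposition 3 (Identical synthetic data from different Cox estimates).** Let $p\ge2$ and $g(X)=X$. Let $P_n$ be any dataset for which $\beta(P_n)$ exists. Obtain $P_n'$ by rotating its first two covariates through an angle $\vartheta\in(0,1]$. There is $C=C(d,R)$ such that, for every $\eta\in(0,1/C]$, there are denoisers $h$ and $h'$ with
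$$P_n\in\mathcal Q(h,C\eta),\qquad P_n'\in\mathcal Q(h',0),$$
whose samplers have the same output distribution. This distribution is within $C(\vartheta+\sqrt\eta)$ of both datasets in $W_1$. Nevertheless,
$$\|\beta(P_n')-\beta(P_n)\|=2\sin(\vartheta/2)\,\{\beta_1(P_n)^2+\beta_2(P_n)^2\}^{1/2}.$$

Take $\eta=1/n$ and let $\vartheta\to0$ slowly. Both models then satisfy Assumption 1 for every $a<1/2$, and both generators are consistent. Provided the first two coefficients do not both tend to zero, any procedure that sees only the output distribution has error of order at least $\vartheta$ for one of the datasets. This is a statement about what Assumption 1 can guarantee. It does not describe the behavior of a particular optimizer.

## 5 Discussion

Calibration needs information about the original sample, and a nearly stationary denoiser supplies it. The precision of that information is controlled by the optimization error, whatever the quality of the generated records. Several limitations remain.

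**Access to the model.** Our procedure needs the denoiser. We do not solve the problem for an analyst who has only synthetic records, and Proposition 3 shows that a solution would need further assumptions on training.

**Optimization.** Proposition 1 covers near-minimizers and a greedy procedure, with the loss averaged over the diffusion noise. We do not prove that stochastic gradient descent reaches such a point.

**Smoothness and computation.** The orders $\nu$ and $k$ are large and have not been optimized. Only Theorem 1 and Corollary 1 give dimension-free recovery, and they hold the Euclidean bound on the covariates fixed. The convex problems in Algorithm 1 are infinite-dimensional. We have not studied their discretization or finite-sample performance.

**Privacy.** Proposition 1(ii) shows that our hypothesis is compatible with a model far smaller than the data, but this is not a privacy guarantee. Our theorems also imply that releasing a nearly stationary denoiser discloses the smooth statistics of its training sample.

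## Appendix A: Proofs

The constant $C$ may change from line to line. It never depends on $h$, $\eta$ or $n$.

### A.1 Two Auxiliary Lemmas

The first lemma is a form of the Radon representation of ReLU networks (Ongie et al., 2020).

**Lemma 1 (Smooth test functions).** Let $\Pi:\mathbb R^{d+1}\to\mathbb R^l$ be linear, and let $\psi\in C^{l+2}(\mathbb R^l)$ be supported in the centered ball of radius $\rho\ge1$. Then
$$\|\mathcal R_P(\psi\circ\Pi)\|\le C_l(1+\|\Pi\|)\,\rho^{l+2}\,\|\psi\|_{C^{l+2}}\,\eta_h(P).$$

*Proof.* Fourier inversion in polar coordinates gives
$$\psi(u)=\frac1{2(2\pi)^l}\int_{S^{l-1}}f_w(w^\top u)\,dw,\qquad f_w(t)=\int_{\mathbb R}e^{irt}\,\widehat\psi(rw)|r|^{l-1}dr.$$
Put $N_\psi=\rho^{l+2}\|\psi\|_{C^{l+2}}$. Integration by parts gives
$$|\partial_r^j\widehat\psi(rw)|\le C_lN_\psi(1+|r|)^{-l-2},\qquad j\le2.$$
Hence $|r|^{l+1}\widehat\psi(rw)$ and its first two derivatives have $L^2$ norms at most $C_lN_\psi$. By Cauchy–Schwarz and Plancherel's identity,
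$$\int(1+|t|)|f_w''(t)|\,dt\le C\|(1+t^2)f_w''\|_2\le C_lN_\psi.$$
Both $f_w$ and $f_w'$ vanish at infinity by the Riemann–Lebesgue lemma. Therefore $f_w(t')=\int(t'-t)_+f_w''(t)\,dt$ for every $t'$. Each function $\{w^\top\Pi(z,s)-t\}_+$ is a unit $\sigma_\omega$ with $\|\omega\|\le\|\Pi\|+|t|$. Homogeneity and Fubini's theorem finish the proof. ∎

**Lemma 2 (Polynomial reproducing kernels).** Fix $j$. For $N\ge1$ and $u_0\in\{0,-3\}$, there is $A_{N,u_0}\in C^j(\mathbb R)$, supported in $[-1,1]$, such that $\int A_{N,u_0}\,\pi=\pi(u_0)$ for all polynomials $\pi$ of degree at most $N$. Moreover, with $C=C(j)$,
$$\|A_{N,0}\|_{C^j}\le CN^C,\qquad\|A_{N,-3}\|_{C^j}\le C^N.$$

*Proof.* Let $\pi_i$ be the orthonormal polynomials for the weight $(1-u^2)^{j+1}$, and take
$$A_{N,u_0}(u)=(1-u^2)_+^{j+1}\sum_{i\le N}\pi_i(u_0)\pi_i(u).$$
The supremum of $|\pi_i|$ on $[-1,1]$ grows polynomially in $i$ (Szegő, 1975, Section 7.32). By Markov's inequality for polynomials, so do the suprema of its first $j$ derivatives. The extremal property of Chebyshev polynomials gives $|\pi_i(-3)|\le6^i\sup_{[-1,1]}|\pi_i|$. ∎

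### A.2 Proof of Proposition 1 (Training procedures with a small residual)

**Step 1: Weight decay.** Comparison with the zero network gives $\mathcal L_{P_n}(h)\le R^2+\iota$.

Fix $u>0$, $\|\omega\|\le1$ and a unit vector $c\in\mathbb R^d$. Add a chain with one unit per hidden layer. Give it first-layer parameters $u^{1/L}\omega$, intermediate weights $u^{1/L}$ and output weights $u^{1/L}c$. This adds $uc\sigma_\omega$ to $h$ and at most $L\lambda u^{2/L}$ to the penalty. Optimizing over $c$ and $\omega$ in (1) gives
$$2u\,\eta_h(P_n)\le C_0u^2+L\lambda u^{2/L}+\iota.$$
For every positive $u\ge\lambda^{L/(2L-2)}+\sqrt\iota$, the right-hand side is at most $(C_0+L+1)u^2$. This proves (i).

**Step 2: Greedy training.** We use a net and differences of nearby units, as in Makovoz (1996). Let $r=\eta^{2/(d+4)}$, and fix an $r$-net of the unit ball of $\mathbb R^{d+2}$ with at most $(3/r)^{d+2}$ points. Start from $h=0$.

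While $\eta_h(P_n)>\eta$, choose $\omega$ with $\|\mathcal R_{P_n}(\sigma_\omega)\|>\eta$ and a net point $\omega'$ within distance $r$. At least one of the functions $\psi=\sigma_{\omega'}$ and $\psi=\sigma_\omega-\sigma_{\omega'}$ has $\|\mathcal R_{P_n}(\psi)\|>\eta/2$. Their second moments are at most $v=C_0$ and $v=C_0r^2$, respectively. By (1), adding $c\psi$ for a suitable $c$ of norm $\eta/(2v)$ lowers the loss by at least $\eta^2/(4v)$.

The initial loss is at most $R^2$, so the procedure stops after $O(\eta^{-2})$ updates. Only updates of the second type add a unit outside the net, and there are $O(r^2/\eta^2)$ of these. This gives the stated width. All weights are bounded by a power of $1/\eta$, up to a constant. Rounding them to $C\log(1/\eta)$ bits therefore changes the residual by at most $\eta$ and the loss by at most one. ∎

### A.3 Proof of Theorem 1 (Dimension-free identification of exponential moments)

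Constants in this proof depend only on $R$ and $B$. Let $\ell=\lceil\log(1/\eta)\rceil$ and $\|\theta\|\le B$. Define
$$e_x(z,s)=\phi_s(z-x)/\phi_s(z)=\exp\{(x^\top z-\|x\|^2/2)/s\}.$$

**Step 1: The test function.** Let $\chi\in C^5(\mathbb R)$ be supported in $[1/2,1]$. In (2), take $\psi=\chi(s)\,e_{s\theta}/\phi_s$. A Gaussian integral gives
$$\int\phi_s\,e_xe_{x'}e_{s\theta}\,dz=\exp\{x^\top x'/s+\theta^\top(x+x')\}.$$
By (3), the right-hand side of (2) therefore equals $w_0I$, where
$$I=\iint(x'-x)\,e^{\theta^\top(x+x')}\Big\{\int\chi(s)e^{x^\top x'/s}ds\Big\}P(dx)\,Q(dx').$$
The left-hand side is
$$\int\mathcal R_P(\chi e_{x'}e_{s\theta})\,Q(dx')-\int\mathcal R_Q(\chi e_xe_{s\theta})\,P(dx).$$

**Step 2: Bounding the residuals.** The function $\chi e_xe_{s\theta}$ depends only on the three linear forms $u_1=x^\top z$, $u_2=\theta^\top z$ and $s$. Multiply it by a smooth cutoff that equals one for $|u_1|,|u_2|\le C_1\sqrt\ell$ and vanishes when either exceeds $C_1\sqrt\ell+1$. By Lemma 1 with $l=3$, the product has residual at most $\|\chi\|_{C^5}e^{C\sqrt\ell}\eta$ under either distribution.

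Given the record and $V=s\le1$, the variables $u_1$ and $u_2$ are Gaussian with bounded means and variances. For $C_1$ large, the discarded part therefore has $L^2$ norm at most $C\|\chi\|_\infty\eta$. By Cauchy–Schwarz and the loss bound, its residual is at most $C\|\chi\|_\infty\eta$. Consequently,
$$\|I\|\le\|\chi\|_{C^5}\,e^{C\sqrt\ell}\,\eta.$$

**Step 3: Extrapolation to infinite noise.** Take $\chi(s)=2s^{-2}A_{N,-3}(2/s-3)$ from Lemma 2, with $j=5$. Then $\|\chi\|_{C^5}\le C^N$, and
$$\int\chi(s)s^{-i}ds=\mathbf 1(i=0),\qquad0\le i\le N.$$
Since $|x^\top x'|\le R^2$, Taylor's theorem gives $|\int\chi(s)e^{x^\top x'/s}ds-1|\le C^N/N!$. Replacing this integral by one in $I$ yields
$$\|M_P(\theta)\nabla M_Q(\theta)-M_Q(\theta)\nabla M_P(\theta)\|\le C^N\big(e^{C\sqrt\ell}\eta+1/N!\big).$$
Let $N$ be the least integer with $N!\ge1/\eta$. Then $N=o(\ell)$ as $\eta\to0$, so the right-hand side is at most $C_\varepsilon\eta^{1-\varepsilon}$.

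**Step 4: Integration.** On $\|\theta\|\le B$, both moment generating functions lie in $[e^{-BR},e^{BR}]$. Hence
$$\|\nabla\log M_P-\nabla\log M_Q\|\le C_\varepsilon\eta^{1-\varepsilon}.$$
The logarithms agree at the origin, so integration along a ray bounds $|M_P-M_Q|$. The bound on the gradients follows from $\nabla M=M\,\nabla\log M$ and $\|\nabla\log M\|\le R$. ∎

### A.4 Proof of Theorem 2 (Identification of all smooth statistics)

Multiplicative constants in this proof depend on $d$ and $R$, and exponents depend only on $d$. Put
$$\ell=\lceil\log(1/\eta)\rceil,\qquad\mu=p-q,\qquad\varrho=p+q,\qquad\mathcal B=\{z:\|z\|\le R+4\sqrt\ell\}.$$
Write $\mu_s=\mu(\cdot,s)$ and $\eta_s=s^{-d/2}\eta$. For $s\le1/2$, Gaussian tail bounds give
$$\int_{\mathcal B^c}\varrho(z,s)\,dz\le C\eta,\qquad\int_{\mathcal B^c}\|\nabla\mu_s\|^2\,dz\le Cs^{-C}\eta^2.\tag{4}$$

**Step 1: Local bounds on the densities.** Fix $z\in\mathcal B$ and $s\in(0,1/2]$. Let $\mathcal N$ be the cube centered at $(z,s)$ with half-width $r=s/(20\ell)$. We claim that, for each multi-index $\alpha$ in all $d+1$ variables,
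$$\sup_{\mathcal N}\big(|\partial^\alpha p|+|\partial^\alpha q|\big)\le C_\alpha(\ell/s)^{|\alpha|}\{\varrho(z,s)+\eta_s\}.\tag{5}$$
For $s'\le1$, direct differentiation gives
$$|\partial^\alpha\phi_{s'}(u)|\le C_\alpha s'^{-|\alpha|}(1+\|u\|^2/s')^{|\alpha|}\phi_{s'}(u).$$
Let $(z',s')\in\mathcal N$, and let $C_1$ be a large constant. There are two cases for a record $x$.

- If $\|z-x\|^2\le C_1\ell s$, the choice of $r$ gives $\phi_{s'}(z'-x)\le C\phi_s(z-x)$ and $\|z'-x\|^2/s'\le C\ell$.
- Otherwise, $\|z'-x\|^2/s'\ge C_1\ell/5$. The derivative at $z'-x$ is then at most $C_\alpha s^{-|\alpha|-d/2}e^{-\ell}\le C_\alpha s^{-|\alpha|}\eta_s$.

Integrating over $x$ proves (5).

**Step 2: A pointwise bound on $W$.** Consider complex $(z',s')$ whose coordinates are each within $s/2$ of those of $(z,s)$. There $\operatorname{Re}(1/s')\ge2/(9s)$ and $|1/s'|\le2/s$. Write $z'-x=u+iy$, so that $\|y\|\le\sqrt d\,s/2$. The real part of the exponent in $\phi_{s'}(z'-x)$ is at most
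$$-\frac{\|u\|^2}{9s}+\frac{2\|u\|\|y\|+\|y\|^2}{s}\le C.$$
By (3), $W$ is therefore holomorphic and bounded by $Cs^{-d}$ on this polydisc. Its radius is at least $10r$. Cauchy's estimate along rays shows that the Taylor polynomial of degree $\ell$ at $(z,s)$ approximates $W$ on $\mathcal N$ to within $Cs^{-d}10^{-\ell}$.

Let $\psi$ be the tensor product of $d+1$ copies of $A_{\ell,0}$ from Lemma 2, with $j=d+3$, rescaled to $\mathcal N$ with integral one. Integration against $\psi$ evaluates the Taylor polynomial at $(z,s)$. Moreover, $\|\psi\|_1\le C\ell^C$ and $\|\psi\|_{C^{d+3}}\le C(\ell/s)^C$. Thus
$$\Big\|W(z,s)-\iint\psi W\Big\|\le Cs^{-d}\ell^C10^{-\ell}\le C\eta_s^2.$$
Now apply (2). Bound both residuals by Lemma 1, with $\Pi$ the identity, and use (5) to bound the norms of $p\psi$ and $q\psi$. This gives
$$\|W(z,s)\|\le C\eta\,(\ell/s)^C\{\varrho(z,s)+\eta_s\},\qquad z\in\mathcal B,\ s\le1/2.\tag{6}$$

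**Step 3: A gradient inequality.** We have the identity
$$\varrho\nabla\mu-\mu\nabla\varrho=-2W/s.\tag{7}$$
Where $\varrho\ge\eta_s$, divide by $\varrho$ and use (5) and (6). Where $\varrho<\eta_s$, bound $\nabla\mu$ directly by (5). In both cases,
$$\|\nabla\mu_s(z)\|\le C(\ell/s)^C\{|\mu_s(z)|+\eta\},\qquad z\in\mathcal B,\ s\le1/2.\tag{8}$$

**Step 4: The noise level $s=1/2$.** All functions in this step are evaluated at $s=1/2$. For $t\in[0,1]$, convexity gives $\|tz-x\|^2\le R^2+\|z-x\|^2$. Hence $\varrho(tz)\ge e^{-R^2}\varrho(z)$.

Suppose that $z\in\mathcal B$ and $\varrho(z)\ge\eta$. By (6) and (7),
$$\|\nabla(\mu/\varrho)(tz)\|\le C\eta\ell^C/\varrho(z),\qquad t\in[0,1].$$
Put $v=\mu(0)/\varrho(0)\in[-1,1]$. Integration over $t$ gives $|\mu(z)-v\varrho(z)|\le C\eta\ell^C$. The same inequality is immediate when $\varrho(z)<\eta$.

Together with (4), this yields $\|\mu-v\varrho\|_1\le C\eta\ell^C$. Since $\int\mu=0$ and $\int\varrho=2$, we also have $|v|\le C\eta\ell^C$. Therefore
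$$\|\mu_{1/2}\|_1\le C\eta\ell^C.\tag{9}$$

**Step 5: Passing to lower noise levels.** We use the regularized absolute value of Kato (1972), $\Psi(u)=\sqrt{u^2+\eta^2}-\eta$. It satisfies
$$(|u|-\eta)_+\le\Psi(u)\le|u|,\qquad0\le\Psi''(u)\le1/\eta,\qquad\Psi''(u)(|u|+\eta)^2\le2\eta.$$
The function $\mu_s$ is rapidly decreasing and solves $\partial_s\mu_s=\frac12\nabla^2\mu_s$, where $\nabla^2$ is the Laplacian. Integration by parts gives
$$-\frac{d}{ds}\int\Psi(\mu_s)\,dz=\frac12\int\Psi''(\mu_s)\|\nabla\mu_s\|^2dz\le C\eta\,(\ell/s)^C.$$
The last inequality uses (8) on $\mathcal B$ and (4) on its complement. Integrate from $s$ to $1/2$, and use (9) and (4). We obtain
$$\|\mu_s\|_1\le\int\Psi(\mu_s)\,dz+\eta\operatorname{vol}(\mathcal B)+C\eta\le C\eta\,(\ell/s)^c\tag{10}$$
for an integer $c=c(d)$.

**Step 6: Smooth functions.** For $\zeta\in\mathbb R^d$, take $s=1/(2+\|\zeta\|^2)$. By (10),
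$$\big|(P-Q)e^{i\zeta^\top D}\big|\le e^{s\|\zeta\|^2/2}\|\mu_s\|_1\le C\eta\ell^c(1+\|\zeta\|)^{2c}.$$
Let $\nu=2c+d+1$. Extend $f$ and multiply it by a fixed smooth cutoff that equals one on $\Omega$. The Fourier transform of the result is bounded by $C\|f\|_{C^\nu}(1+\|\zeta\|)^{-\nu}$. Fourier inversion completes the proof. ∎

### A.5 Proof of Corollary 1 (Dimension-free score calibration)

By the invertibility of Vandermonde matrices, every function of $(Y,\Delta)\in\mathcal T\times\{0,1\}$ is a linear combination of the functions $e^{jY+j'\Delta}$, with $0\le j<|\mathcal T|$ and $j'\in\{0,1\}$. Consider the quantities
$$S^{(0)}(\beta,t),\qquad S^{(1)}(\beta,t),\qquad\mathbb E[\Delta X],\qquad\Pr(Y=t,\Delta=1).$$
For $\|\beta\|\le B$, each is a linear combination of values of $M$, or of the covariate block of $\nabla M$, at bounded arguments. The coefficients depend only on $\mathcal T$. By Theorem 1, each quantity differs between $Q$ and $P_n$ by at most $C\eta^{1-\varepsilon}$.

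If this bound is below $c_0e^{-BK}/2$, both risk-set denominators are at least $c_0e^{-BK}/2$. The claim then follows from $U_{P_n}\{\beta(P_n)\}=0$ and
$$U(\beta)=\mathbb E[\Delta X]-\sum_{t\in\mathcal T}\frac{S^{(1)}(\beta,t)}{S^{(0)}(\beta,t)}\Pr(Y=t,\Delta=1).$$
Otherwise the claim follows from $\|U_Q\|\le2K$, after enlarging $C$. ∎

### A.6 Proof of Theorem 3 (Calibration with preserved fidelity)

**Step 1: An empirical process bound.** Let $\mathcal F=\{\varphi\mathbf 1(Y\ge t):\varphi\in\mathcal C,\ t\in[0,\tau]\}$. Since $\nu\ge d$, the class $\mathcal C$ has sup-norm entropy at most $C/u$ at scale $u\le1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Under any distribution, the indicators can be covered by $O(u^{-2})$ brackets of $L^2$ size $u$. Thus $\mathcal F$ has $L^2$ bracketing entropy at most $C/u$ under every distribution on $\Omega$.

Lemma 3.4.2 of the same book gives the following. If a uniformly bounded class has this entropy bound, and its members have $L^2(P_0)$ norm at most $r\in[n^{-1/3},1]$, then
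$$\mathbb E\sup_f|(P_n-P_0)f|\le C\sqrt{r/n}.\tag{11}$$

**Step 2: Accuracy of the reconstructed moments.** Work on the event in Assumption 1, on which $\check Q$ exists. We can write
$$\check F^\varphi(t)=\check Q\{\varphi H_t(Y)\},\qquad H_t(y)=\int\kappa(u)\mathbf 1(y\ge t\pm bu)\,du,$$
and $\|H_t\|_{C^\nu}\le Cb^{-\nu}$. By Theorem 2, replacing $\check Q$ with $P_n$ changes this quantity by at most
$$Cb^{-\nu}n^{-1/2-a}\log^cn=Cn^{-1/2-a/2}\log^cn.$$

The remaining error is that of a smoothed empirical process (van der Vaart, 1994):
$$\int\kappa(u)\{F_{P_n}^\varphi(t\pm bu)-F_{P_n}^\varphi(t)\}\,du.$$
Split $P_n=P_0+(P_n-P_0)$. By Assumption 2 and Taylor's theorem, the contribution of $P_0$ is $O(b^k)=O(1/n)$.

Assumption 2 with $\varphi=1$ gives $P_0(t\le Y<t')\le C(t'-t)$ for $0\le t<t'\le\tau$. The increments above therefore correspond to differences of members of $\mathcal F$ with $L^2(P_0)$ norm at most $C\sqrt b$. By (11), the contribution of $P_n-P_0$ is $O_p(n^{-1/2}b^{1/4})$. Altogether,
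$$\sup_{\varphi,t}|\check F^\varphi(t)-F_{P_n}^\varphi(t)|=o_p(\epsilon_n).\tag{12}$$
With probability tending to one, $P_n$ is thus feasible in Step 3 of the algorithm. Every feasible distribution is then within $2\epsilon_n$ of $P_n$ in $d_{\mathrm R}$. This proves (i).

**Step 3: A feasible distribution near $P_0$.** Let $r=(\log n)^{-8}$. Partition the covariate space by cubes of side $r$. Partition $[0,\tau)$ into $O(1/r)$ intervals of length at most $r$, and treat $\{\tau\}$ as a further interval. Taking products with the event status gives $O(r^{-(p+1)})$ cells. Define
$$Q^\circ=\sum_{\text{cells }E}P_n(E)\,P_0(\,\cdot\mid E),$$
and let $Tf$ be the $P_0$-conditional expectation of $f$ given the cell. Then
$$(Q^\circ-P_n)f=(P_n-P_0)(Tf-f).$$
Each $f\in\mathcal F$ oscillates by at most $Cr$ on every cell, except on the cells of at most one time interval. That interval is not $\{\tau\}$, so its probability is at most $Cr$. Hence $P_0(Tf-f)^2\le Cr$.

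The operator $T$ maps brackets to brackets without increasing their size. So (11) gives
$$d_{\mathrm R}(Q^\circ,P_n)=O_p\{n^{-1/2}(\log n)^{-2}\}=o_p(\epsilon_n).$$
By (12), $Q^\circ$ is feasible with probability tending to one.

**Step 4: Fidelity.** By Cauchy–Schwarz,
$$\mathbb E\,d_{\mathrm{TV}}(Q^\circ,P_0)\le\sum_E\{P_0(E)/n\}^{1/2}\le Cn^{-1/2}(\log n)^{4(p+1)}.$$
The same order holds for $W_1$, since $\Omega$ is bounded. When $Q^\circ$ is feasible,
$$\mathsf d(\overline P_n,P_0)\le\mathsf d(Q^\circ,\widehat P_n)+\frac1n+\mathsf d(\widehat P_n,P_0)\le2\,\mathsf d(\widehat P_n,P_0)+\mathsf d(Q^\circ,P_0)+\frac1n.$$
This proves (ii). ∎

### A.7 Proof of Corollary 2 (Simultaneous recovery of Cox inference)

We show that the Cox functionals are Lipschitz in $d_{\mathrm R}$ near $P_0$. All constants are uniform over $g\in\mathcal G_B$.

**Step 1: Functions of bounded variation.** Let $\|H\|_{\mathrm{BV}}$ be the sum of the supremum norm and the total variation of $H$ on $[0,\tau]$. The level sets of a nondecreasing function have the form $\{y\ge t\}$ or $\{y>t\}$. A nonempty set of the second form is a monotone limit of sets of the first form. Writing $H$ as a difference of nondecreasing functions, and integrating over their level sets, gives
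$$|(P-Q)\{\varphi H(Y)\}|\le C\|\varphi\|_{C^\nu}\|H\|_{\mathrm{BV}}\,d_{\mathrm R}(P,Q).\tag{13}$$

**Step 2: Risk-set quantities.** Restrict attention to $\|\beta\|\le B+1$ and $d_{\mathrm R}(P,P_0)\le P_0(Y=\tau)/2$. Then $S_P^{(0)}$ is bounded away from zero.

Call a family $H_{\beta,P}(t)$ *stable* if it is bounded in $\|\cdot\|_{\mathrm{BV}}$ and is Lipschitz in $(\beta,P)$ in the supremum norm. The entries of $S_P^{(j)}$, $j\le2$, are stable. Stability is preserved by sums, products and division by $S_P^{(0)}$. For stable $H$, inequality (13) gives two further facts:

- The family $t\mapsto P\{\Delta H_{\beta,P}(Y)\mathbf 1(Y\le t)\}$ is stable.
- If $\varphi_\beta$ is a fixed polynomial in $(g,\Delta,e^{\beta^\top g})$, then $P\{\varphi_\beta H_{\beta,P}(Y)\}$ is Lipschitz in $(\beta,P)$.

It follows that $\bar g_P$, $\Lambda_P$ and $\Gamma_P$ are stable. The entries of $U_P(\beta)$, $J_P(\beta)$ and $P(\xi_P\xi_P^\top)$ are finite sums of terms of the second kind, so they are Lipschitz in $(\beta,P)$.

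**Step 3: The root.** Choose $r\in(0,1)$ and $\varepsilon>0$ such that $J_P(\beta)\succeq(2B)^{-1}I$ whenever $\|\beta-\beta(P_0)\|\le r$ and $d_{\mathrm R}(P,P_0)\le\varepsilon$. Reduce $\varepsilon$ so that $\|U_P\{\beta(P_0)\}\|<r/(2B)$. For $\|v\|=r$, we then have $v^\top U_P\{\beta(P_0)+v\}<0$. The concave partial log-likelihood therefore has its unique maximizer inside this ball.

For two such distributions, strong concavity gives
$$\|\beta(P)-\beta(Q)\|\le2B\,\|U_P\{\beta(Q)\}-U_Q\{\beta(Q)\}\|\le Cd_{\mathrm R}(P,Q).$$
By Step 2, $\Sigma$ and $\Lambda$ are also Lipschitz in $d_{\mathrm R}$ on this neighborhood.

**Step 4: Conclusions.** Inequality (11) with $r=1$ gives $d_{\mathrm R}(P_n,P_0)=O_p(n^{-1/2})$. The entropy bound holds under every distribution, so conditionally on $\overline P_n$ the same inequality gives $d_{\mathrm R}(\overline P_{n,m},\overline P_n)=O_p(m^{-1/2})$. With Theorem 3, we obtain $d_{\mathrm R}(\overline P_{n,m},P_n)=o_p(n^{-1/2})$. Step 3 now proves (i).

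Consequently, $Z_{\mathrm{corrected}}=\{1+o_p(1)\}Z_{\mathrm{real}}+o_p(1)$, uniformly over $g$, $j$ and $b_0$. Let $\Phi$ be the standard normal distribution function. The map $z\mapsto2\{1-\Phi(|z|)\}$ is Lipschitz, and its derivative multiplied by $z$ is bounded. This proves (ii).

Under the null hypothesis, $Z_{\mathrm{real}}\xrightarrow{d}N(0,1)$ by the asymptotic normality of the sandwich-standardized Cox estimator under misspecification (Lin and Wei, 1989). This proves (iii). ∎

### A.8 Proof of Proposition 2 (A root-$n$ residual is insufficient)

Let $f_\omega(D)=\mathbb E[\{h(Z,V)-D\}\sigma_\omega(Z,V)\mid D]$. Then $P_0f_\omega=0$. Since $\|h\|\le R$, the functions $f_\omega$ are uniformly bounded and uniformly Lipschitz in the finite-dimensional parameter $\omega$. By (11),
$$\eta_h(P_n)=\sup_{\|\omega\|\le1}\|(P_n-P_0)f_\omega\|=O_p(n^{-1/2}).$$
The law of large numbers gives $\mathcal L_{P_n}(h)\to\mathcal L_{P_0}(h)\le R^2$.

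Any statistic $\check\beta$ as in the statement is independent of the sample. By the asymptotic normality of $\beta(P_n)$,
$$\limsup_n\Pr\{\sqrt n\,|\check\beta_j-\beta_j(P_n)|\le1\}\le2\Phi\{\Sigma_{jj}(P_0)^{-1/2}\}-1<1.\qquad∎$$

### A.9 Proof of Proposition 3 (Identical synthetic data from different Cox estimates)

**Step 1: The two denoisers.** Let $O$ be the rotation in the statement, and take $h'=h_{P_n'}$. Then $h'(z,s)=Oh_{P_n}(O^\top z,s)$ and $P_n'\in\mathcal Q(h',0)$.

For $s\in[\eta,2\eta]$, let $O_s$ be the rotation of the same plane through the angle $\vartheta(2-s/\eta)$, and write $\dot O_s=dO_s/ds$. On this interval, define
$$h(z,s)=O_sh_{P_n}(O_s^\top z,s)-s\,\dot O_sO_s^\top z.$$
Put $h=h_{P_n}$ at all other noise levels. The two functions differ by at most $2R+2\|z\|$, and only on an interval of length $\eta$. Hence $\eta_h(P_n)\le C\eta$ and $\mathcal L_{P_n}(h)\le R^2+C\eta$.

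**Step 2: Equality of the output distributions.** Let $Z_s$ be the sampler driven by $h_{P_n}$, and put $O_s=I$ for $s\ge2\eta$. By Itô's formula and the rotation invariance of Brownian motion, $O_sZ_s$ has the law of the sampler driven by $h$. The initial distribution is rotation invariant, so $OZ_s$ has the law of the sampler driven by $h'$. Both processes end at $OZ_\eta$, so the output distributions agree.

**Step 3: Fidelity and coefficients.** If the sampler for $h'$ were started from $P_n'*\phi_{1/\eta}$, it would end at $P_n'*\phi_\eta$. That initial distribution is within $R\sqrt\eta$ of $N(0,\eta^{-1}I_d)$ in total variation. After projection onto the bounded set $\Omega$, the output is therefore within $C\sqrt\eta$ of $P_n'$ in $W_1$. Also, $W_1(P_n,P_n')\le K\vartheta$.

Finally, rotating the covariates rotates the Cox coefficient through the same angle. This gives the stated distance between the two estimates. ∎
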